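# Autonomous vehicles in tram mode: the price of limited load-preemption

Claude

*Autonomous unpublished manuscript*

**Abstract.** In tram mode, vehicles of capacity Cap run on a circuit with $n$ stations and transport groups of passengers. We consider the offline problem where no group exceeds Cap and no trip passes through the origin of the circuit. Bsaybes, Quilliot and Wagler compute the minimum number $R$ of subtours when groups may be split arbitrarily. We ask how many more subtours are needed if each group may be spread over at most $k\ge2$ of them. We prove that $\lceil O(\sqrt R\,\log^8(2nR)/k)\rceil$ additional subtours suffice. For $k\le\sqrt R/2$, there are instances with $n\le 2R+2$ and $\mathrm{Cap}=4k^2$ that need $\sqrt R/(16k)$. In this range of $k$, and for polynomially many stations, the worst-case price is thus $\sqrt R/k$ up to logarithmic factors.

## 1 Introduction

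The VIPAFLEET project uses autonomous vehicles (VIPAs) for passenger transport on closed sites. In *tram mode*, a VIPA drives full subtours around a circuit. Bsaybes, Quilliot and Wagler [3] minimize the total tour length offline by dissolving each request into single passengers and coloring an interval graph. The schedule has $R=\lceil\omega/\mathrm{Cap}\rceil$ subtours, where $\omega$ is the largest number of passengers traversing an edge.

This schedule is *load-preemptive*: people who booked together may end up in many different vehicles. It is remarked in [3] that a careful choice of color classes can reduce this effect. We ask how far load-preemption can be reduced, and at what cost in tour length.

If no group may be split, the problem is Round-UFP with uniform capacities. Groups of size just above $\mathrm{Cap}/2$ then need almost $2R$ subtours, and there is no asymptotic approximation scheme unless P = NP [8]. Limited splitting has been studied for network flows [1] and for memory allocation [2].

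The closest earlier result concerns dynamic storage allocation. Buchsbaum et al. [4] give contiguous addresses to intervals of size at most $h$ and load $\omega$ within height $(1+O((h/\omega)^{1/7}))\,\omega$. One can divide each group into $\lfloor k/2\rfloor$ nearly equal parts and cut such an allocation at the multiples of Cap, as in [8]. This gives $k$ subtours per group with $O(R^{6/7}k^{-1/7})$ additional subtours for $k<R$, independently of $n$.

We replace this term by $\sqrt R/k$, up to factors polylogarithmic in $n$ and $R$, and show that both exponents are best possible. In particular, one additional subtour suffices when $k$ exceeds $\sqrt R$ by a polylogarithmic factor. The earlier term never falls below order $R^{5/7}$ for $k<R$.

Section 2 presents the model. Section 3 treats the scenarios of [3] and proves the lower bound. Section 4 gives the algorithms and their analysis.

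## 2 Problem description and model

As in [3], we assume that no trip has the origin of the circuit in its interior. We cut the circuit there and obtain a path with nodes $0,\dots,n$. A request $r_j=(t_j,x_j,y_j,z_j)$ consists of

- a release date $t_j$, which plays no role offline because the VIPAs can wait,
- an origin $x_j$ and a destination $y_j>x_j$,
- a *group* of $z_j\le\mathrm{Cap}$ passengers.

The *load* of an edge is the number of passengers traversing it. We write $\omega$ for the maximum load and put $R=\lceil\omega/\mathrm{Cap}\rceil$.

A *schedule* assigns each passenger to one subtour so that no subtour carries more than Cap passengers on any edge. For a request sequence $\sigma$, let $N_k(\sigma)$ be the minimum number of subtours in a schedule where each group meets at most $k$ subtours. The total tour length is this number times the length of the circuit. By [3], $N_k(\sigma)=R$ if $k\ge\min(R,\mathrm{Cap})$. Logarithms are binary.

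**Cliques.** The passengers traversing a middle edge of the path form a *clique*. This edge is its *center*, and the path is its *range*. Delete the edge and recurse on both sides with the remaining passengers. This partitions the passengers into cliques. Each trip lies in the range of its clique, and each edge lies in at most $\ell=\lfloor\log n\rfloor+1$ ranges.

**Tools.** We use four standard facts, where $0\le\delta\le1$.

- **(F1)** Subpaths with maximum load $\Lambda$ can be colored with $\Lambda$ colors so that subpaths of equal color share no edge.
- **(F2)** If $Y$ is a sum of independent $[0,D]$-valued variables and $\mathbb EY=\mu$, then $\Pr(|Y-\mu|\ge\delta\mu)\le2e^{-\delta^2\mu/(3D)}$. If $D=1$ and $u\ge6\mu$, then $\Pr(Y\ge u)\le2^{-u}$. The latter also holds for indicators whose conditional probabilities, given the past, are bounded by fixed numbers with sum $\mu$.
- **(F3)** If $Y$ is a sum of independent positive semidefinite $p\times p$ matrices of spectral norm at most $D$, and $\|\mathbb EY\|\le\mu$, then $\Pr(\|Y\|\ge(1+\delta)\mu)\le p\,e^{-\delta^2\mu/(3D)}$ [11].
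- **(F4)** If the normalized adjacency matrix of a connected multigraph has second eigenvalue above $1-\gamma$, then some nonempty vertex set $S$ with at most half of the volume is left by at most $\sqrt{2\gamma}\,\mathrm{vol}(S)$ edges. Here volume means degree sum (Cheeger's inequality, see [5]).

## 3 Scenarios: request structures and their price

**Morning, evening and lunch time.** In these scenarios of [3], every request starts or ends in the origin of the circuit.

**Theorem 1.** *If every request has $x_j=0$ or $y_j=n$, then $N_2(\sigma)=R$.*

*Proof.* Number the $R\cdot\mathrm{Cap}$ seats subtour by subtour. Place the groups with $x_j=0$ from the first seat upwards, by decreasing destination. Place the others from the last seat downwards, by increasing origin. On each edge, the two kinds occupy an initial and a final segment of total length at most $\omega$, so they do not collide. Each group has at most Cap consecutive seats and therefore meets at most two subtours. ∎

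**Other periods.** For general requests, single passengers can force the large groups apart.

**Example 1.** Let $2\le k\le\sqrt R/2$. Put $\mathrm{Cap}=4k^2$, $b=\lfloor\sqrt R/(2k)\rfloor$, $m=b\cdot\mathrm{Cap}$ and $n=2m+2\le2R+2$. Call a group of size Cap *full*. The sequence $\sigma$ contains

- $b$ full groups from $0$ to $i$, for each $1\le i\le m$,
- one single passenger from $i$ to $m+j$, for all $1\le i,j\le m$,
- $b$ full groups from $m+j$ to $2m+1$, for each $1\le j\le m$,
- $R-mb\ge0$ full groups from $0$ to $2m+1$.

Every edge between $0$ and $2m+1$ has load exactly $R\cdot\mathrm{Cap}$.

**Theorem 2.** *The sequence of Example 1 satisfies $N_k(\sigma)\ge R+\sqrt R/(16k)$.*

*Proof.* Consider a schedule with $R+X$ subtours in which each group meets at most $k$ of them. Each edge between $0$ and $2m+1$ has $X\cdot\mathrm{Cap}$ empty seats.

Call the single from $i$ to $m+j$ *good* if its subtour carries a member of a full group ending at $i$ and a member of a full group starting at $m+j$. If the first condition fails, nobody leaves this subtour at $i$, so the single takes a seat that was empty on the preceding edge. If the second fails, it leaves an empty seat on the edge after $m+j$. Hence at most $2mX\cdot\mathrm{Cap}$ singles are not good.

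For a subtour $u$, let $\alpha_u$ count the stations $i\le m$ where a member of a full group leaves $u$. Let $\beta_u$ count the stations $m+j$ where one enters $u$. Both $\sum_u\alpha_u$ and $\sum_u\beta_u$ are at most $kmb$. All singles share an edge, so the number of good singles in $u$ is at most
$$\min(\mathrm{Cap},\alpha_u\beta_u)\le\sqrt{\mathrm{Cap}\cdot\alpha_u\beta_u}\le k(\alpha_u+\beta_u).$$
Thus at most $2k^2mb=m^2/2$ of the $m^2$ singles are good. It follows that $X\ge m/(4\,\mathrm{Cap})=b/4\ge\sqrt R/(16k)$. ∎

## 4 Offline algorithms and worst-case analysis

### 4.1 Two subtours per group

The following algorithm combines linear grouping [6] with the wrap-around rule [9].

**CIB ("Cut Into Batches")**

1. In each clique, sort the groups by origin. Cut the list into classes, closing a class once it has at least $\sqrt R\cdot\mathrm{Cap}$ passengers.
2. Extend each trip back to the first origin of its class.
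3. Line up each class group by group, by decreasing destination. Cut the line into batches of Cap passengers and possibly one smaller batch.
4. Give each batch the extended trip of its first member. Color the batches by (F1), and use one subtour per color.

**Theorem 3.** *CIB shows that $N_2(\sigma)\le\omega/\mathrm{Cap}+4\ell\sqrt R$.*

*Proof.* Each group meets at most two batches. Fix an edge $e$ and a clique whose range contains $e$. At most one class has origins on both sides of $e$, so step 2 adds less than $(\sqrt R+1)\mathrm{Cap}$ to the load of $e$.

The clique has at most $\sqrt R+1$ classes. In each, the passengers whose extended trips contain $e$ form an initial segment of the line. Rounding to batches therefore costs at most one batch per class. Summing over at most $\ell$ cliques, at most $\omega/\mathrm{Cap}+2\ell(\sqrt R+1)$ batches contain $e$. ∎

### 4.2 Many subtours per group

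Running CIB with batches of about $\mathrm{Cap}/k$ seats suggests a gain of only $\sqrt k$. To gain a factor $k$, we use that blocks of seats in the same VIPA can exchange their passengers. A VIPA will take in blocks of passengers with nearly equal origins and release blocks with nearly equal destinations.

**Matching random origins and destinations.** Consider a bipartite multigraph with sides $A,B$, multiplicities $c_{ab}$, positive degrees $d_a,d_b$ and $M$ edges. Call it *$\gamma$-mixing* if the matrix
$$Z_{ab}=\frac{c_{ab}}{\sqrt{d_ad_b}}-\frac{\sqrt{d_ad_b}}{M}$$
has norm at most $1-\gamma$. This norm is the second singular value of $(c_{ab}/\sqrt{d_ad_b})$. So (F4) applies to a connected graph that is not $\gamma$-mixing.

Put $\kappa(a,b)=c_{ab}M/(d_ad_b)$. If one argument is fixed and the other is drawn proportionally to its degree, then $\kappa$ has mean 1. The next proof samples first rows and then columns, as in [10].

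**Lemma 1.** *Let the graph be $\gamma$-mixing with $0<\gamma\le1/2$, and let $\kappa\le D$. Draw $a_1,\dots,a_q\in A$ and $b_1,\dots,b_q\in B$ independently, proportionally to the degrees. Except with probability*
$$(3|A|+3|B|+q)\exp\big(-\gamma^2q/(7200D)\big),$$
*there is a doubly stochastic $q\times q$ matrix $P$ with $P_{ij}\le10\,\kappa(a_i,b_j)/(\gamma q)$.*

*Proof.* Note that $D\ge1$. Put $\varepsilon=\gamma/20$, $G_{ij}=\kappa(a_i,b_j)/q$ and $E=G-\mathbf 1\mathbf 1^T/q$. We apply (F2) and (F3) with $\delta=\varepsilon$. The failure probabilities add up to at most the stated bound.

By (F2), we may assume that for all $a\in A$ and $b\in B$,
$$\frac1q\sum_i\kappa(a_i,b),\quad\frac1q\sum_j\kappa(a,b_j)\ \in\ [1-\varepsilon,1+\varepsilon].\tag{1}$$

Define $u_a\in\mathbb R^B$ by $u_a(b)=\sqrt{d_b/M}\,(\kappa(a,b)-1)$. Then $|u_a|^2\le D$, and $\mathbb E\,u_au_a^T=Z^TZ$ has norm at most $1-\gamma$. By (F3), we may assume $\|\frac1q\sum_iu_{a_i}u_{a_i}^T\|\le1-\gamma+\varepsilon$.

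Fix such $a_1,\dots,a_q$ satisfying the first part of (1). Define $v_b\in\mathbb R^q$ by $v_b(i)=(\kappa(a_i,b)-1)/\sqrt q$. Then $|v_b|^2\le D(1+\varepsilon)+1\le3D$. The matrix $\mathbb E\,v_bv_b^T$ is the Gram matrix of the vectors $u_{a_i}/\sqrt q$, so its norm is at most $1-\gamma+\varepsilon$. Since $EE^T=\frac1q\sum_jv_{b_j}v_{b_j}^T$, a second use of (F3) gives
$$\|E\|\le\sqrt{1-\gamma+2\varepsilon}\le1-0.45\gamma.\tag{2}$$

Write $G(I,I')$ for the sum of $G$ over rows $I$ and columns $I'$. By the max-flow min-cut theorem, $P$ exists if
$$G(I,I')\ge\tfrac{\gamma}{10}\,(|I|+|I'|-q)\qquad\text{whenever }|I|+|I'|>q.$$
Properties (1) and (2) are symmetric in rows and columns, so assume $|I|\le|I'|$. Let $J$ be the complement of $I'$, and put $\alpha=|I|/q$ and $\beta=|J|/q$. Then $\beta<\alpha$ and $\beta<1/2$.

For $x=\mathbf 1_I-\alpha\mathbf 1$ and $y=\mathbf 1_J-\beta\mathbf 1$ we have
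$$|x||y|=q\sqrt{\alpha(1-\alpha)\beta(1-\beta)}\le|I|(1-\beta).$$
By (1), all row and column sums of $E$ lie in $[-\varepsilon,\varepsilon]$. Hence $\mathbf 1_I^TE\mathbf 1_J\le x^TEy+3\varepsilon\beta|I|$. Therefore
$$G(I,I')\ge(1-\varepsilon)|I|-\beta|I|-\mathbf 1_I^TE\mathbf 1_J\ge|I|\big(0.45\gamma(1-\beta)-2.5\varepsilon\big)\ge\tfrac\gamma{10}|I|.$$
This suffices because $|I|\ge|I|+|I'|-q$. ∎

**Preparing the passengers.** We now plan one subtour with $K$ blocks of $w$ seats, for waiting passengers of maximum load at most $Tw$. Here $K,w,T$ are positive integers, and $L\ge\max(6,\ell,\log(2T))$ is an integer. Put
$$\rho=T/K,\qquad\rho_0=2^{40}L^6,\qquad\gamma=\frac1{128L^2},\qquad h=Lw,\qquad d=\big\lceil2^{14}L^3w\sqrt\rho\,\big\rceil,$$
and assume $\rho\ge\rho_0$. A *type* is the set of all passengers with a given origin and destination.

The following procedure is applied to each clique. Its step 4 is the usual decomposition along sparse cuts, as in [7].

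**PREPARE**

1. Remove each type with at least $h$ passengers as a *bundle*. Then repeat steps 2–5 while at least $16d$ passengers remain.
2. Sort the remaining types by origin. Cut the list into *origin windows*, closing a window once it has at least $16d$ passengers. Form *destination windows* in the same way.
3. A *cell* is the intersection of an origin window and a destination window. Remove each cell with at least $h$ passengers as a bundle. The other passengers are the edges of a bipartite multigraph on the windows.
4. As long as possible, delete a vertex of degree below $d$. If there is none but some component is not $\gamma$-mixing, delete the edges of a cut given by (F4), and continue.
5. Remove each surviving component as a *mixer*. The passengers deleted in step 4 remain for the next iteration.

The passengers left at the end form the *rest*. Types are never divided, so each group lies in one bundle, in one cell of a mixer, or in the rest. Each window has fewer than $17d$ passengers.

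For a passenger removed in step 3 or 5, consider its two windows in that iteration. Its *extended trip* runs from the first origin of its origin window to the last destination of its destination window. Trips removed in step 1 are their own extended trips.

An origin window *straddles* an edge $e$ if it has origins on both sides of $e$, and likewise for destination windows. A passenger is *exposed at $e$* if

- it was removed in step 3 or 5 and one of its two windows straddles $e$, or
- it belongs to the rest and traverses $e$.

**Lemma 2.** *At most $34L^2d$ passengers are exposed at any edge.*

*Proof.* Consider an iteration starting with $M\ge16d$ passengers. There are at most $M/(4d)$ windows, so vertex deletions remove at most $M/4$ edges.

For a cut, charge $\sqrt{2\gamma}=1/(8L)$ to each edge end on the side of smaller volume. Each time an edge end is charged, the volume of its component at least halves. A component being cut has volume between $2d$ and $2M$. So an edge end is charged at most $\log(2M/d)\le\log(2T)\le L$ times, and cuts remove at most $M/4$ edges.

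Each iteration therefore halves $M$, and there are at most $L$ iterations. In each, at most one window straddles $e$: the windows are sorted, origins lie before the center, and destinations lie after it. Including the rest, a clique has at most $17d(L+1)$ passengers exposed at $e$. At most $\ell\le L$ cliques contribute. ∎

**Filling one VIPA.** Let $W\ge34L^2d$, and suppose that
$$Tw-10W\le\mathrm{load}(e)\le Tw-W\qquad\text{for every edge }e.\tag{3}$$
A passenger whose trip is extended over $e$ is exposed at $e$. Hence the extended trips have load at most $Tw$.

**SCOUT**

1. Color the extended trips with $Tw$ colors by (F1).
2. Send $K$ independent *scouts* along the path, each starting with a uniformly random color. A scout *follows* the passenger, if any, who currently holds its color. If it follows a passenger of a mixer, then at the midpoint of that clique's center it switches to the color of a uniformly random passenger of the same mixer.
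3. If $q$ scouts follow members of a bundle, select $qw$ of its members. To do so, arrange the bundle cyclically, group by group, and take a stretch with a uniformly random start.
4. In a mixer, let $n_a$ count the scouts following a passenger of origin window $a$ before the switch. Let $n_b$ count those following a passenger of destination window $b$ after it. Select passengers of the mixer so that exactly $wn_a$ lie in each $a$ and exactly $wn_b$ lie in each $b$.

Let $U$ be the selected set. If some selection is impossible, SCOUT *fails* and we put $U=\emptyset$.

**Lemma 3.** *Under (3), the following hold.*

1. *SCOUT fails with probability at most $10n^2K\,2^{-L}$.*
2. *For each edge $e$ there is a binomial variable $B_e$, with $K$ trials of probability at most $11W/(Tw)$, such that on success $U$ has load between $(K-B_e)w$ and $Kw$ on $e$.*
3. *A group of at most $Kw$ passengers meets $U$ with probability at most $(K+2\rho_0)/\rho$.*

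*Proof.* Switching preserves the uniform distribution on the colors. So at any point, a given set of $c$ colors holds $c/(w\rho)$ scouts in expectation. A scout follows a member of a bundle along its whole extended trip. In a mixer, it follows one passenger from the extended origin to the switch, and one from the switch to the extended destination.

*Part 1.* A bundle with $c\ge Lw$ members receives more than $c/w$ scouts with probability at most $2^{-L}$, by (F2) and $\rho\ge6$.

Consider a mixer with $M$ passengers. Its cells have fewer than $h$ passengers. Its degrees lie between $d$ and $17d$, and
$$17d\le w\sqrt{\rho_0\rho}\le w\rho.\tag{4}$$
Thus each $n_a$ and $n_b$ has mean at most 1, and exceeds $L$ with probability at most $2^{-L}$.

We have $\kappa\le D:=hM/d^2$, and therefore $D\ge1$. The number $q$ of scouts in the mixer has mean
$$\frac M{w\rho}=\frac{d^2}{hw\rho}\,D\ge2^{28}L^5D.\tag{5}$$
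By (F2), $q$ is at least half its mean except with probability $2^{-L}$. Given $q$, the origin and destination windows of these scouts are independent and distributed as in Lemma 1. By (5), $\gamma^2q/(7200D)\ge L$. So the matrix $P$ exists except with probability $(3|A|+3|B|+K)2^{-L}$.

Put $f_{ab}=w\sum_{i:a_i=a}\sum_{j:b_j=b}P_{ij}$. This matrix has row sums $wn_a$ and column sums $wn_b$, and
$$f_{ab}\le wL^2\cdot\frac{10}\gamma\cdot\frac{c_{ab}M}{d^2}\cdot\frac{2w\rho}M=\frac{2560L^4w^2\rho}{d^2}\,c_{ab}\le c_{ab}.$$
By integrality of flows, there is an integer matrix with the same sums and entries in $[0,c_{ab}]$. This is the selection required in step 4.

There are at most $n^2$ types. Hence there are at most $n^2$ bundles and mixers, and at most $2n^2$ vertices in all mixers together. A union bound gives Part 1.

*Part 2.* Fix $e$ and consider the scouts just before its midpoint. Distribute the selected passengers of each bundle among its scouts, $w$ to each. Do the same in each mixer, matching origin windows if $e$ is the center or lies before it, and destination windows otherwise.

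A selected passenger traversing $e$ then belongs to a scout that is currently following a member of the same bundle or mixer. So the load of $U$ on $e$ is at most $Kw$.

Conversely, if a scout follows a passenger who is not exposed at $e$, then all its $w$ passengers from that bundle or mixer traverse $e$. By (3) and Lemma 2, such passengers hold at least $Tw-11W$ colors. Let $B_e$ count the scouts on the other colors.

*Part 3.* Suppose a group of size $z$ lies in a bundle of size $c$. Given $q\ge1$ scouts in the bundle, the group meets the stretch with probability at most $(qw+z)/c\le q(w+z)/c$. Taking expectations gives at most $(w+z)/(w\rho)\le(K+1)/\rho$.

A group in the cell $(a,b)$ of a mixer can meet $U$ only if $n_an_b\ge1$. We count pairs of distinct scouts and single scouts separately. Using (4), and $M\ge w\rho$ from (5), we get
$$\mathbb E\,n_an_b\le\frac{d_ad_b}{(w\rho)^2}+\frac{d_a}{w\rho}\cdot\frac{d_b}M\le\frac{2\rho_0}\rho .$$
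A group in the rest never meets $U$. ∎

**The complete schedule.** Repeating PREPARE and SCOUT gives the main result.

**Theorem 4.** *There is an absolute constant $C$ with the following property. Let $\sigma$ be a request sequence on a circuit with $n$ stations, with groups of size at most $\mathrm{Cap}$ and no trip through the origin. Then for all $k\ge2$,*
$$N_k(\sigma)\le\left\lceil\frac\omega{\mathrm{Cap}}+C\,\frac{\sqrt R\,\log^8(2nR)}k\right\rceil .$$

*Proof.* Put $L=\lceil30\log(2nR)\rceil$ and $\rho_0=2^{40}L^6$. If $k\ge\min(R,\mathrm{Cap})$, then $N_k(\sigma)=R$. If $k<21L\rho_0$, the claim follows from Theorem 3. Otherwise put
$$K=\lfloor k/(21L)\rfloor,\qquad w=\lfloor\mathrm{Cap}/K\rfloor,$$
so that $\rho_0\le K<R$ and $w\ge1$.

Merge groups of the same type as long as the merged size is at most Cap. This only strengthens the requirement, and it leaves at most $2Rn^2$ groups.

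*Step 1: reducing the capacity to $Kw$.* Let $\theta=Kw/\mathrm{Cap}$. Interval matrices are totally unimodular. So we can round each $\theta z_j$ to a neighboring integer $z_j'$ in such a way that each edge sum is also rounded to a neighboring integer.

Set aside $z_j-z_j'\le\mathrm{Cap}-Kw<K$ passengers of each group. Their load is at most $\lceil(1-\theta)\omega\rceil\le(\mathrm{Cap}-Kw)R$. By (F1), they fit on $\mathrm{Cap}-Kw$ reserved seats in each of $R$ subtours.

It remains to serve groups of size at most $Kw$ with capacity $Kw$. Their load is at most $t_0w$, where $t_0=\lceil K\omega/\mathrm{Cap}\rceil\le KR$.

*Step 2: phases.* We maintain an integer $t$, initially $t_0$, such that the waiting passengers have load at most $tw$. While $t\ge2\rho_0K$, perform the following phase.

- Put $s=\lceil2^{21}L^5\sqrt{t/K}\,\rceil$, $W=sw$ and $T=t+10s$. Add dummy passengers on single edges until every load equals $tw$.
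- While $T>15t/16$, run PREPARE and SCOUT on the waiting passengers, serve $U$ by a new subtour, and decrease $T$ by $K$.
- Replace $t$ by $T$.

We abort if SCOUT fails or (3) is violated. After the last phase, (F1) serves everyone left with $\lceil t/K\rceil\le2\rho_0$ subtours. The successive values of $t$ and $T$ do not depend on the random choices.

Since $K\ge\rho_0$ and $t\ge2\rho_0K$, both $10s$ and $K$ are at most $t/32$. So a phase uses at most $t/8$ scouts. In every call, $\rho_0\le\rho\le2t/K$. This gives $W\ge34L^2d$, and also $\log(2T)\le\log(4R^2)\le L$.

Each phase multiplies $t$ by at most $15/16$. Hence there are at most $L$ phases and at most $2t_0/K\le2R$ calls in total.

*Step 3: condition (3) persists.* The slack $Tw-\mathrm{load}(e)$ equals $10W$ at the start of a phase. By Lemma 3(2), each subtour decreases it by an amount between $0$ and $wB_e$.

The phase has at most $t/8$ trials, each with conditional probability at most $11s/T\le12s/t$. These bounds sum to at most $3s/2$. By (F2), $\sum B_e<9s$ except with probability $2^{-9s}\le2^{-L}$. In that case the slack stays in $[W,10W]$ throughout the phase.

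*Step 4: subtours per group.* In one phase, the values $1/\rho=K/T$ sum to less than 1. By Lemma 3(3), the bounds on the conditional probabilities that a fixed group meets $U$ sum, over all calls, to at most $L(K+2\rho_0)\le3KL$.

By (F2), the group meets fewer than $18KL$ of these subtours except with probability $2^{-L}$. Including the final subtours and Step 1, it meets at most
$$18KL+2\rho_0+K\le21KL\le k$$
subtours.

The probability that we abort or that some group exceeds this bound is at most
$$(20n^2KR+2nR+2n^2R)\,2^{-L}<1 .$$
So a successful run exists.

*Step 5: the number of subtours.* Let $s_0,s_1,\dots$ be the values of $s$ in the phases. Phase $i$ adds $10s_i$ to the counter $T$, and each of its subtours subtracts $K$. The total number of subtours is therefore
$$\Big\lceil\big(t_0+10\textstyle\sum_is_i\big)/K\Big\rceil .$$
This is at least $R$, as Step 1 requires. Since $s_i\le2^{22}L^5\sqrt R\,(15/16)^{i/2}$ and $K\ge k/(42L)$, it is at most $\lceil\omega/\mathrm{Cap}+O(L^6\sqrt R/k)\rceil$. ∎

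**Corollary 1.** *Under the assumptions of Theorem 4, $N_k(\sigma)\le R+1$ whenever $k\ge\max(2,\,C\sqrt R\log^8(2nR))$. For $2\le k<\sqrt R/16$, Example 1 has $N_k(\sigma)>R+1$.*

## 5 Concluding remarks

The table summarizes the bounds on $N_k(\sigma)-R$ in the model of Section 2.

| Scenario | Subtours per group | Worst-case lower bound | Upper bound |
|---|---|---|---|
| Morning, evening, lunch | $k\ge2$ | $0$ | $0$ |
| General, $R\ge16$ | $k=2$ | $\sqrt R/32$ | $4\sqrt R\,(\lfloor\log n\rfloor+1)$ |
| General | $2\le k\le\sqrt R/2$ | $\sqrt R/(16k)$ | $\lceil C\sqrt R\log^8(2nR)/k\rceil$ |

The lower bounds use $\mathrm{Cap}=4k^2$ and at most $2R+2$ stations. The upper bounds hold for every capacity. Theorem 4 is an asymptotic statement, and its constant is far too large for a real fleet.

The following questions remain open:

- Can the dependence on $n$ be removed from Theorem 4?
- Can exactly $R$ subtours always be achieved with $k=\sqrt R\cdot\mathrm{polylog}(nR)$?
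- What is the price for capacities between $k$ and $k^2$?
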